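\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{computation}[theorem]{Computation}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\rcs}{rcs}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\begin{frontmatter}

\title{The continuum limit of the Eulerian rigidly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
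The multivariate lifting of Pascal's triangle defines a translated orthant in each dimension. The lifting of Euler's triangle defines the Eulerian rigidly convex sets $C_n\subseteq\R^n$, whose asymptotics have been studied along the diagonal. We read vectors as bounded functions on $[0,1]$ and determine the limit of the sets $C_n$, in the sense of pointwise convergence of their gauges centred at $(1,\dots,1)$. The limit is the closure in $L^\infty[0,1]$ of the set of functions
$$1+\frac{F''}{F'^2-FF''},$$
where $F$ runs over the increasing, strongly log-concave $C^{1,1}$ diffeomorphisms of $[0,1]$. The proof produces an inner approximation of $C_n$ described by $O(n)$ linear and second-order cone constraints with auxiliary variables. Its gauge differs from that of $C_n$ by at most $15/\sqrt{n+1}$ on the whole unit cube, and this order is attained. We also show that, on continuous functions, Schweighofer's spectrahedral relaxation of $C_n$ degenerates to the half-space $f(1)\geq0$, although it is asymptotically exact on the diagonal. This half-space is the tangent cone of the true limit at the origin.
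\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

In \cite{GN2}, Gonz\'alez Nevado places the triangles of Pascal and Euler side by side. Each row is read as a polynomial, and the recurrence of the triangle is made to introduce a new variable at each step. Both triangles then produce a convex set in every dimension, through the following notions.

\begin{definition}[Real zero polynomials and rigidly convex sets]\cite{Sch}
A polynomial $p\in\R[x_1,\dots,x_n]$ is \textit{real zero} (RZ) if $p(0)\neq0$ and $t\mapsto p(ta)$ has only real roots for each $a\in\R^n$. Its \textit{rigidly convex set} (RCS) is
$$\rcs(p):=\{a\in\R^n\mid p(ta)\neq0\text{ for }0\leq t<1\}.$$
\end{definition}

Pascal's triangle gives $\prod_{k=1}^n(1+x_k)$, whose RCS is $[-1,\infty)^n$. Euler's triangle gives a specialization of Br\"and\'en's stable Eulerian polynomials \cite{HV}.

\begin{construction}[Eulerian RCSs]\cite{GN1,GN2}
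Put $A_0^h=1$ and
\begin{equation}\label{rec}
A_k^h=(x_k+\bar x_k)A_{k-1}^h+x_k\bar x_k\sum_{i<k}\Big(\frac{\partial}{\partial x_i}+\frac{\partial}{\partial\bar x_i}\Big)A_{k-1}^h .
\end{equation}
Setting every $\bar x_i=1$ in $A_n^h$ yields a multiaffine RZ polynomial $A_n(x_1,\dots,x_n)$, which restricts on the diagonal to the Eulerian polynomial of degree $n$. We write $C_n:=\rcs(A_n)$.
\end{construction}

The papers \cite{GN1,GN2} compare $C_n$ with Schweighofer's spectrahedral relaxation $S_n\supseteq C_n$ along the diagonal. To guess good eigenvectors, \cite{GN2} draws vectors of different lengths in one picture by spreading their entries evenly over $[0,1]$. We apply this device to the points of the convex sets themselves.

\begin{notation}[Profiles]
A \textit{profile} is an element $f\in L^\infty[0,1]$. We denote by $f^{(n)}\in\R^n$ the vector of its averages over the intervals $I_k=((k-1)/n,k/n]$. The symbol $\|\cdot\|$ denotes the supremum norm, and $\one=(1,\dots,1)$.
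\end{notation}

In this picture the Pascal RCSs converge to $\{f\geq-1\}$, a set defined by one condition at each point.

\begin{question}[Limit shape]
What do the Eulerian RCSs converge to? That is, for which profiles $f$ does $f^{(n)}$ lie in $C_n$ for large $n$? Does the relaxation have the same limit?
\end{question}

The diagonal says little about this. It meets the boundary of $C_n$ at about $-2^{-n-1}\one$, so among constants the limit is $\{f\geq0\}$. One might therefore expect a second orthant. We will find a strictly larger convex set, parametrized by log-concave distribution functions. For instance, the profile equal to $-\alpha$ on $[0,\frac12]$ and to $1$ on $(\frac12,1]$ belongs to it exactly when $\alpha\leq e^{-2}$. The relaxation eventually accepts this profile for every $\alpha$.

\section{Contents}

Section \ref{over} states the results, Section \ref{prelim} collects the tools and Section \ref{prev} discusses earlier work. In Section \ref{step} we prove a two-sided estimate for one differentiation of a real-rooted polynomial. One side gives the inner approximation of Section \ref{chains}, and the other gives its accuracy in Section \ref{acc}. We pass to the limit in Section \ref{limit} and treat the relaxation in Section \ref{relax}. Section \ref{pascal} recovers Pascal's orthant from slices of the Eulerian limit. Sections \ref{other} and \ref{con} contain open questions and a summary.

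\section{Overview}\label{over}

We look at $C_n$ from the point $\one$, since the origin is exponentially close to the boundary. The corresponding \textit{gauge} is
$$\gamma_n(u):=\inf\{t>0\mid\one+u/t\in C_n\},\qquad u\in\R^n.$$

\begin{definition}[The limit set]
A function $F\colon[0,1]\to\R$ is \textit{admissible} if $F(0)=0$, its derivative is positive and Lipschitz, and $\essinf(F'^2-FF'')>0$. For such $F$ put
$$U[F]:=\frac{F''}{F'^2-FF''}\in L^\infty[0,1].$$
Let $\cT:=\{1+U[F]\mid F\text{ admissible},\ F(1)=1\}$, and let $\cC$ be the closure of $\cT$ in $L^\infty[0,1]$.
\end{definition}

Given the other conditions, the one on $F'^2-FF''$ says that $\log F$ is strongly concave. Our main result is the following.

\begin{theorem}[Limit of the Eulerian RCSs]\label{main}
For every $u\in L^\infty[0,1]$,
$$\lim_{n\to\infty}\gamma_n(u^{(n)})=\gamma(u):=\inf\Big\{\frac1{F(1)}\ \Big|\ F\text{ admissible},\ U[F]=u\Big\}.$$
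The set $\cC$ equals $\{f\mid\gamma(f-1)\leq1\}$. It is convex, and its interior is contained in $\cT$. If $f$ is interior to $\cC$, then $f^{(n)}\in C_n$ for all large $n$. If $f\notin\cC$, then $f^{(n)}\notin C_n$ for all large $n$.
\end{theorem}

\begin{remark}[Position of the orthant]
We have
$$1+U[F]=\frac{(1-F)^2\,(\log(1-F))''}{F^2\,(\log F)''}.$$
So a member of $\cT$ is nonnegative exactly when $1-F$ is also log-concave. The Eulerian limit imposes log-concavity on $F$ alone.
\end{remark}

Behind Theorem \ref{main} is a statement for each fixed $n$. It covers all vectors, however irregular.

\begin{definition}[The inner approximation]\label{Tn}
Given $0=F_0<F_1<\dots<F_{n+1}$, put
$$c_k:=\frac1{F_k-F_{k-1}}-\frac1{F_{k+1}-F_k}\qquad(1\leq k\leq n).$$
Let $T_n$ consist of the points $\big(1+\frac{c_k}{1-c_kF_k}\big)_{k=1}^n$ obtained from sequences with $F_{n+1}=1$ and $c_kF_k<1$ for all $k$. Its gauge is $\beta_n(u):=\inf\{t>0\mid\one+u/t\in T_n\}$.
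\end{definition}

\begin{theorem}[Accuracy in all directions]\label{finite}
The set $T_n$ is convex and contained in $C_n$. For all $n\geq1$ and $u\in\R^n$,
$$\gamma_n(u)\leq\beta_n(u)\leq\gamma_n(u)+\frac{15\,\|u\|}{\sqrt{n+1}}.$$
The order of the error is attained: if $n=2k-1$ and $-u$ is the $k$-th unit vector, then $\beta_n(u)-\gamma_n(u)\geq1/(24\sqrt k)$.
\end{theorem}

The relaxation behaves very differently.

\begin{theorem}[Limit of the relaxation]\label{half}
Let $f$ be a profile that is continuous at $1$. If $f(1)>0$, then $f^{(n)}\in S_n$ for all large $n$. If $f(1)<0$, then $f^{(n)}\notin S_n$ for all large $n$. In the space $C[0,1]$, the half-space $\{f(1)\geq0\}$ is the closed cone generated by $\cC\cap C[0,1]$.
\end{theorem}

\section{Preliminaries}\label{prelim}

We first recall why the centre may be moved.

\begin{theorem}[G{\aa}rding]\label{gar}\cite[Theorems 2.14 and 2.15]{Sch}
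If $p$ is RZ, then $\rcs(p)$ is convex. If moreover $a\in\rcs(p)$ and $p(a)\neq0$, then $p(x+a)$ is RZ and its RCS is $\rcs(p)-a$.
\end{theorem}

The polynomial $A_n$ has nonnegative coefficients and constant term $1$, so this applies to every $a\in[0,\infty)^n$. At $a=\one$ the recurrence becomes very simple.

\begin{lemma}[The gauge as a root]\label{root}
For $u\in\R^n$ define polynomials in $t$ by
$$P_0=1,\qquad Q_k=t(t+u_k)P_{k-1},\qquad P_k=Q_k'\qquad(1\leq k\leq n).$$
Then $\deg P_k=k$, and all roots of $P_k$ and $Q_k$ are real and lie in $[-\|u\|,\|u\|]$. If $\mu_k$ is the largest root of $P_k$, then $\gamma_n(u)=\max(0,\mu_n)$, and $C_n=\one+\{\gamma_n\leq1\}$. The function $\gamma_n$ is sublinear, $1$-Lipschitz and nonincreasing in each coordinate.
\end{lemma}

\begin{proof}
By Rolle's theorem, all the roots lie in the convex hull of $0,-u_1,\dots,-u_n$. Equation \eqref{rec} and the chain rule give $P_k(t)=A_k^h(u+t\one,t\one)$. By homogeneity, $P_n(t)=t^nA_n(\one+u/t)$. For $t>0$, Theorem \ref{gar} now shows that $\one+u/t\in C_n$ if and only if $P_n$ has no root larger than $t$. This proves the two formulas. Sublinearity follows from convexity. Hence $\gamma_n(u)\leq\gamma_n(v)+\gamma_n(u-v)\leq\gamma_n(v)+\max(0,\max_k(v_k-u_k))$, which gives the last two properties.
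\end{proof}

The remaining preliminaries are needed only in Section \ref{relax}.

\begin{definition}[The relaxation]\cite[Definition 3.19]{Sch}
Let $L$ be the linear form on $\R[X_1,\dots,X_n]$ determined by $L(1)=n$ and
$$-\log A_n(-X)=\sum_{\alpha\neq0}\frac1{|\alpha|}\binom{|\alpha|}{\alpha}L(X^\alpha)X^\alpha .$$
On polynomials $v$ of degree at most one, consider the quadratic forms $q_0(v)=L(v^2)$ and $q_i(v)=L(X_iv^2)$. Then $S_n$ is the set of $x\in\R^n$ for which $q_0+\sum_ix_iq_i$ is positive semidefinite.
\end{definition}

The inclusion $C_n\subseteq S_n$ is \cite[Theorem 3.35]{Sch}.

\begin{computation}[Values of $L$]\label{Lval}\cite[Section 6]{GN2}
Put $a_i=2^i-1$ and $g_i=2^i-(\frac32)^i$. For all $i,j$ we have $L(X_i)=a_i$, $L(X_i^2)=a_i^2$ and $L(X_i^2X_j)=a_iL(X_iX_j)$. For $i<j$ we have $L(X_iX_j)=2^jg_i$. For $i<j<k$,
$$L(X_iX_jX_k)=2^k\Big(2^jg_i-\tfrac12(\tfrac32)^j\big(2^i-(\tfrac43)^i\big)\Big).$$
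\end{computation}

\section{Previous results}\label{prev}

Along the diagonal, the relaxation gives a bound for the extreme Eulerian root with the correct leading term $2^{n+1}$. The certified gain over the univariate relaxation is asymptotic to $\frac12(\frac34)^n$ in \cite{GN1}, and to $\frac38(\frac98)^{n/2}$ for even $n$ in \cite{GN2}. The latter paper calls for global measures of accuracy and for approximations from the opposite side. Sawall and Schweighofer \cite{SS} have since constructed a hierarchy of inner approximations for general RCSs, which is exact for determinantal polynomials. Our sets $T_n$ come from a different construction, specific to \eqref{rec}.

The expression $U[F]$ is known in statistical mechanics. The polynomial $A_n/(n+1)!$ generates the stationary law of the symmetric exclusion process between reservoirs of densities $0$ and $1$ \cite{CW,BLV}. Derrida, Lebowitz and Speer found the relation $f=1+U[F]$ for \textit{positive} fugacity profiles $f$ while computing the large deviations of this process \cite[Equation (4.30)]{DLS}. Positive vectors lie in $C_n$ trivially. Theorem \ref{main} shows that, for profiles of arbitrary sign, the solvability of their equation locates the first zero of $A_n$.

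Bernard and Hruza \cite{BH} used free probability to compute limiting spectra of principal blocks in a quantum version of the process. The threshold in Corollary \ref{steps}(1) below corresponds to a spectral edge found there. Limiting zero distributions under repeated differentiation are treated, for instance, in \cite{JKM}. A limiting distribution does not by itself determine the largest root, which is what membership in $C_n$ depends on.

Our upper bounds for roots use the barrier method of \cite{BSS}. In particular, part (1) of Lemma \ref{one} is due to Marcus, Spielman and Srivastava \cite{MSS}; see also \cite{Rav}. The main work here is the converse estimate, which shows that the barrier loses little along the entire recurrence.

\section{Moving a barrier across one derivative}\label{step}

\begin{notation}[Barriers]
Let $Q$ be real-rooted and nonconstant. To the right of its roots, $Q'/Q$ decreases from $\infty$ to $0$. For $z>0$, let $K_Q(z)$ be the point of that half-line at which $Q'/Q=1/z$.
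\end{notation}

\begin{lemma}[Two-sided barrier estimate]\label{one}
Let $Q$ have degree $m=k+1\geq2$ and all its roots in $[-1,1]$. Let $\lambda$ and $\mu$ be the largest roots of $Q$ and $Q'$. For $z>0$ put $b=K_Q(z)$, $a=K_{Q'}(z)$ and $d=a-\mu$. Then
\begin{enumerate}
\item[(1)] $b-a\geq z$;
\item[(2)] $b-a\leq z+\dfrac4{k(kd-2)}$, provided that $kd>2$;
\item[(3)] $k(b-\lambda)\geq md-\dfrac2m-\dfrac4{md}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_1\geq\dots\geq\lambda_m$ be the roots of $Q$, and put $h=Q/Q'$. The function $1/h=\sum_j1/(t-\lambda_j)$ has only real zeros, and its derivative is negative at them. Therefore
$$h(t)=\frac tm+\text{const}-\sum_j\frac{\kappa_j}{t-\nu_j},\qquad\kappa_j>0,\quad\nu_j\leq\mu.$$
Let $\mu<s<t$. The difference quotient of $h$ on $[s,t]$ is $\frac1m+\sum_j\frac{\kappa_j}{(s-\nu_j)(t-\nu_j)}$. Since $\frac{s-\mu}{t-\mu}\leq\frac{s-\nu_j}{t-\nu_j}\leq1$, we obtain
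\begin{equation}\label{quot}
\frac1m+\Big(h'(s)-\frac1m\Big)\frac{s-\mu}{t-\mu}\ \leq\ \frac{h(t)-h(s)}{t-s}\ \leq\ h'(s).
\end{equation}

The identity $h'=1-hQ''/Q'$ gives $h'(a)=1-h(a)/z$. As $h(b)=z$, it follows that
$$h(b)-h(a)=zh'(a)>0.$$
The function $h$ increases on $(\mu,\infty)$, so $\Delta:=b-a>0$. The upper bound in \eqref{quot} now gives (1).

For (2), put $\eta=\Delta-z$ and $\vartheta=1-1/(mh'(a))\in[0,1)$. The lower bound in \eqref{quot} gives
$$\frac z\Delta\geq1-\frac{\vartheta\Delta}{d+\Delta}\geq\frac d{d+\Delta},\qquad\text{hence}\qquad\eta\leq\frac{\vartheta\Delta^2}{d+\Delta}\leq\frac{\vartheta z}{d}(z+\eta).$$
We claim that $\vartheta\leq a^{-2}$ when $a>1$. Put $r_j=1/(a-\lambda_j)$ and denote averages over $j$ by a bar, so that $1-\vartheta=\bar r^2/\overline{r^2}$. Averaging $(ar_j-1)^2=\lambda_j^2r_j^2\leq r_j^2$ yields
$$(a^2-1)\overline{r^2}\leq2a\bar r-1\leq a^2\bar r^2,$$
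which proves the claim. In all cases, then, $\vartheta(a+1)\leq2$ and $\vartheta(a+1)^2\leq4$. The $k$ roots of $Q'$ are at least $-1$, so $z\leq(a+1)/k$. Consequently $\eta\leq\frac4{k^2d}+\frac2{kd}\eta$, which is (2).

For (3), put $g=\lambda-\mu$ and $\rho=b-\lambda$. By (1), $g+\rho=d+\Delta\geq d+z$. We claim that
\begin{equation}\label{two}
g\leq\frac2m,\qquad mz\geq\rho+\frac{kg\rho}{g+\rho}.
\end{equation}
If $g=0$, this is just $1/z=\sum_j1/(b-\lambda_j)\leq m/\rho$. If $g>0$, then $\lambda$ is a simple root and $\lambda_2<\mu<\lambda$. The first inequality follows from $1/g=\sum_{j\geq2}1/(\mu-\lambda_j)\geq k/(2-g)$. The second is \eqref{quot} on $[\lambda,b]$, because $h(\lambda)=0$ and $h'(\lambda)=1$. Now \eqref{two} gives
$$m(g+\rho)\geq md+mz\geq md+\rho+kg-\frac{kg^2}{g+\rho}.$$
Thus $k\rho\geq md-g-kg^2/d\geq md-\frac2m-\frac4{md}$.
\end{proof}

\section{Chains and the extraction of inner points}\label{chains}

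For positive arguments write
$$H(t_1,\dots,t_r):=\Big(\sum_j\frac1{t_j}\Big)^{-1}=\min\Big\{\sum_jp_j^2t_j\ \Big|\ \sum_jp_j=1\Big\}.$$
The second expression shows that $H$ is increasing, homogeneous and superadditive.

\begin{definition}[Chains]
Let $u\in\R^n$. Let $y_1,\dots,y_{n+1}$ be positive, with $y_k+u_k>0$ for $k\leq n$, and put
$$z_k(y):=H(y_1,y_1+u_1,\dots,y_k,y_k+u_k).$$
We call $y$ a \textit{subchain} for $u$ if $y_k-y_{k+1}\leq z_k(y)$ for $1\leq k\leq n$, and a \textit{chain} if equality holds throughout. Its \textit{end} is $y_{n+1}$.
\end{definition}

By superadditivity, the pairs $(u,y)$ with $y$ a subchain for $u$ are closed under sums and positive multiples. Raising the end of a subchain leaves a subchain. For each $\tau>0$, the sequence $y_k=\tau/k$ is a chain for $u=0$.

\begin{lemma}[Completing a subchain]\label{complete}
If $y$ is a subchain for $u$, there is a chain $y^*\geq y$ for $u$ with the same end.
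\end{lemma}

\begin{proof}
Define $\Phi(y)_k=y_{k+1}+z_k(y)$ for $k\leq n$, and $\Phi(y)_{n+1}=y_{n+1}$. This map is continuous and preserves the coordinatewise order, and $y\leq\Phi(y)$. Choose $\tau$ so large that $\bar y_k:=\tau/k-\|u\|\geq y_k$ for all $k$. Both $\bar y_j$ and $\bar y_j+u_j$ are at most $\tau/j$. Hence $z_k(\bar y)\leq\frac{\tau}{k(k+1)}$, that is, $\Phi(\bar y)\leq\bar y$. The iterates of $y$ therefore increase and stay below $\bar y$. Their limit is a fixed point of $\Phi$.
\end{proof}

\begin{lemma}[Chains describe $T_n$]\label{Fform}
Under the substitution $F_0=0$, $F_k=1/y_k$, the chains for $u$ are the sequences $0=F_0<\dots<F_{n+1}$ with
\begin{equation}\label{discrete}
1+u_kF_k>0,\qquad c_k=\frac{u_k}{1+u_kF_k}\qquad(1\leq k\leq n).
\end{equation}
Consequently, for $t>0$, we have $\one+u/t\in T_n$ if and only if $u$ has a subchain with end $t$. In particular, $T_n$ is convex.
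\end{lemma}

\begin{proof}
The chain equations say that $y$ is strictly decreasing and that
$$\frac1{y_k-y_{k+1}}-\frac1{y_{k-1}-y_k}=\frac1{y_k}+\frac1{y_k+u_k},$$
where the second fraction is read as $0$ for $k=1$. The two fractions on the left are $F_k+\frac{F_k^2}{F_{k+1}-F_k}$ and $-F_k+\frac{F_k^2}{F_k-F_{k-1}}$. So the equation becomes $(1-c_kF_k)(1+u_kF_k)=1$. Together with $y_k+u_k>0$, this is equivalent to \eqref{discrete}. It is also equivalent to $c_kF_k<1$ and $u_k=c_k/(1-c_kF_k)$. Thus $\one+u\in T_n$ if and only if $u$ has a chain with end $1$. Scaling and Lemma \ref{complete} give the rest.
\end{proof}

\begin{remark}[Linear size]
By Lemma \ref{Fform}, $\one+u\in T_n$ if and only if there are positive $y_k,\zeta_k$ with $y_{n+1}=1$, $y_k+u_k>0$ and
$$y_k-y_{k+1}\leq\zeta_k\leq H(\zeta_{k-1},y_k,y_k+u_k)\qquad(1\leq k\leq n),$$
where $\zeta_0$ is omitted. An inequality $\zeta\leq H(t_1,t_2,t_3)$ holds if and only if there are $s_j\geq0$ with $\zeta^2\leq s_jt_j$ and $\sum_js_j\leq\zeta$. Hence $O(n)$ linear and second-order cone constraints describe $T_n$.
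\end{remark}

\begin{proposition}[Chains certify membership]\label{inner}
If $y$ is a chain for $u$, then $y_{k+1}\geq K_{P_k}(z_k(y))$ for $1\leq k\leq n$. In particular, $\gamma_n(u)<y_{n+1}$ and $T_n\subseteq C_n$.
\end{proposition}

\begin{proof}
Write $z_k=z_k(y)$ and use induction on $k$. The point $y_k$ lies to the right of all roots of $P_{k-1}$ and satisfies $(P_{k-1}'/P_{k-1})(y_k)\leq1/z_{k-1}$. For $k=1$ this is trivial, with $1/z_0:=0$. So $y_k$ lies to the right of the roots of $Q_k$, and
$$\frac{Q_k'}{Q_k}(y_k)\leq\frac1{z_{k-1}}+\frac1{y_k}+\frac1{y_k+u_k}=\frac1{z_k}.$$
This means that $y_k\geq K_{Q_k}(z_k)$. Lemma \ref{one}(1) gives $y_{k+1}=y_k-z_k\geq K_{P_k}(z_k)$.
\end{proof}

\section{Accuracy of the inner approximation}\label{acc}

For the converse we start just above $\gamma_n(u)$ and follow the exact barriers backwards. Part (3) of Lemma \ref{one} keeps them away from the roots. Part (2) then shows that a constant shift turns them into a subchain.

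\begin{proof}[Proof of Theorem \ref{finite}]
Convexity, the inclusion and $\gamma_n\leq\beta_n$ were proved in Section \ref{chains}. We have $\beta_n(0)=0$, so by homogeneity we may assume $\|u\|=1$. Put $N=n+1$ and $y_{n+1}=\gamma_n(u)+9/\sqrt N$. For $k=n,\dots,1$ define
$$z_k=\frac{P_k(y_{k+1})}{P_k'(y_{k+1})},\qquad y_k=K_{Q_k}(z_k).$$
Each $y_k$ exceeds the roots of $Q_k$, which are $0$, $-u_k$ and the roots of $P_{k-1}$. So the recursion is well defined, and $y_{k+1}=K_{P_k}(z_k)$. Evaluating $Q_k'/Q_k$ at $y_k$ gives
$$\frac1{z_k}=\frac1{z_{k-1}}+\frac1{y_k}+\frac1{y_k+u_k},$$
again with $1/z_0=0$. Thus $z_k=z_k(y)$.

Put $d_k=y_{k+1}-\mu_k$ and $D_k=(k+1)d_k$. Then $D_n\geq9\sqrt N$. The largest root of $Q_k$ is at least $\mu_{k-1}$, so Lemma \ref{one}(3) gives
$$D_{k-1}\geq D_k-\frac2{k+1}-\frac4{D_k}\qquad(2\leq k\leq n).$$
By descending induction, $D_k\geq6\sqrt N$ for all $k$. Indeed, if this holds for all larger indices, then
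$$D_k\geq9\sqrt N-2\log N-\frac{4N}{6\sqrt N}\geq6\sqrt N,$$
because $\log N\leq\sqrt N$. It follows that $kd_k-2\geq3\sqrt N-2\geq\frac32\sqrt N$. Lemma \ref{one}(2) now yields
$$y_k-y_{k+1}\leq z_k(y)+\frac3{k\sqrt N}.$$
Add $6/\sqrt N$ to every coordinate of $y$. The left side does not change. Each of the $2k$ arguments of $H$ in $z_k(y)$ grows by $6/\sqrt N$, so by superadditivity $z_k(y)$ grows by at least $3/(k\sqrt N)$. We obtain a subchain with end $\gamma_n(u)+15/\sqrt N$, and Lemma \ref{Fform} gives the upper bound.

Finally, let $n=2k-1$ and let $-u$ be the $k$-th unit vector. For $j\geq k$, the polynomial $P_j$ is a multiple of $t^{j-1}(t-\frac k{j+1})$. Hence $\gamma_n(u)=\frac12$. Consider any solution of \eqref{discrete} and write $F_k=1-\delta$, with $0<\delta<1$. The first $k$ increments of $F$ equal $(1-\delta)/k$, and the last $k$ equal $(\frac k{1-\delta}+\frac1\delta)^{-1}$. Therefore
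$$2-F_{n+1}=2\delta+\frac{(1-\delta)^2}{k\delta+1-\delta}\geq\frac1{6\sqrt k}.$$
Here the first summand suffices if $\delta\geq1/(2\sqrt k)$, and the second suffices otherwise. Every chain thus has end $1/F_{n+1}\geq\frac12+\frac1{24\sqrt k}$.
\end{proof}

\section{Form of the limit set}\label{limit}

Fix $u\in L^\infty[0,1]$. Put $M=\|u\|$ and $\psi(u,F)=u/(1+uF)$. By a \textit{solution} of
\begin{equation}\label{ode}
F'=1/W,\qquad W'=-\psi(u,F)
\end{equation}
we mean a pair of Lipschitz functions on $[0,1]$ that satisfies \eqref{ode} almost everywhere, with $W>0$ and $\essinf(1+uF)>0$. The identity $1+U[F]F=F'^2/(F'^2-FF'')$ shows that the solutions with $F(0)=0$ are exactly the pairs $(F,1/F')$ with $F$ admissible and $U[F]=u$.

Let $u_k$ be the coordinates of $u^{(n)}$. With $W_k=1/(n(F_{k+1}-F_k))$, the chain equations \eqref{discrete} read
\begin{equation}\label{scheme}
F_k=F_{k-1}+\frac1{nW_{k-1}},\qquad W_k=W_{k-1}-\frac1n\psi(u_k,F_k).
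\end{equation}
This is an Euler scheme for \eqref{ode}. By Lebesgue's differentiation theorem, the step function equal to $u_k$ on $I_k$ tends to $u$ almost everywhere. Being bounded by $M$, it also converges in $L^1$.

\begin{lemma}[From solutions to chains]\label{upper}
If $(F,W)$ is a solution with $F(0)=0$, then $\limsup_n\gamma_n(u^{(n)})\leq1/F(1)$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $W\geq3\delta$ and $1+uF\geq3\delta$ almost everywhere. Put $\tilde F_k=F(k/n)$ and $\tilde W_k=W(k/n)$. For large $n$, averaging over $I_k$ gives $1+u_k\tilde F_k\geq2\delta$. Whenever $|v|,|v'|\leq M$ and both denominators are at least $\delta$, we have
\begin{equation}\label{lip}
|\psi(v,G)-\psi(v',G')|\leq\delta^{-2}\big(|v-v'|+M^2|G-G'|\big).
\end{equation}
Integrating \eqref{ode} over $I_k$ therefore shows that $(\tilde F_k,\tilde W_k)$ satisfies \eqref{scheme} up to an error of size
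$$\varepsilon_k=O\Big(n^{-2}+\int_{I_k}|u-u_k|\Big),\qquad\text{where}\quad\sum_k\varepsilon_k\to0.$$

Run \eqref{scheme} from $F_0=0$ and $W_0=W(0)$, and put $E_k=|F_k-\tilde F_k|+|W_k-\tilde W_k|$. Suppose that $n$ is large and $E_{k-1}$ is below a sufficiently small fixed constant. Then $W_{k-1}\geq\delta$ and $1+u_kF_k\geq\delta$, and \eqref{lip} gives $E_k\leq(1+O(1/n))(E_{k-1}+\varepsilon_k)$. By induction, $E_k=O(\sum_j\varepsilon_j)$ uniformly for $k\leq n$. So for large $n$ the scheme defines a chain, and $F_{n+1}\to F(1)$. Proposition \ref{inner} finishes the proof.
\end{proof}

\begin{lemma}[From chains to solutions]\label{lower}
For every $t>\liminf_n\gamma_n(u^{(n)})$ there is a solution with $F(0)=0$ and $F(1)=1/t$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ with $t-\varepsilon>\liminf_n\gamma_n(u^{(n)})$. By Theorem \ref{finite}, for infinitely many $n$ the vector $u^{(n)}$ has a subchain with end $t-\varepsilon$. Add to it the chain $(\varepsilon(n+1)/k)_k$ for the zero vector, and apply Lemma \ref{complete}. This gives a chain $y$ with end $t$ and
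$$\min(y_k,\,y_k+u_k)\geq\varepsilon(n+1)/k\geq\varepsilon\qquad(1\leq k\leq n).$$
Put $\delta=\varepsilon/(\varepsilon+M)$. Then $1+u_kF_k=(y_k+u_k)/y_k\geq\delta$, so $|W_k-W_{k-1}|\leq M/(\delta n)$.

Next we bound $W_k$ from below. We have $W_0=y_1/n\geq\varepsilon$. For $k\geq1$, Proposition \ref{inner} gives $1/z_k(y)\geq(P_k'/P_k)(y_{k+1})\geq k/(y_{k+1}+M)$. Hence
$$W_k=\frac{y_ky_{k+1}}{nz_k(y)}\geq\frac{ky_k}n\cdot\frac{y_{k+1}}{y_{k+1}+M}\geq\varepsilon\delta.$$
Since $\sum_{k=0}^n1/(nW_k)=1/t$, some $W_k$ is at most $2t$.

The piecewise linear functions with values $F_k$ and $W_k$ at $k/n$ are therefore uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a pair $(F,W)$ with $F(0)=0$, $F(1)=1/t$, $W\geq\varepsilon\delta$ and $1+uF\geq\delta$ almost everywhere. Summing \eqref{scheme} and using dominated convergence gives the integrated form of \eqref{ode}.
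\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The two lemmas show that $\gamma_n(u^{(n)})\to\gamma(u)$, and that
$$\{\gamma<1\}\subseteq\cT-1\subseteq\{\gamma\leq1\}.$$
By Lemma \ref{root}, the limit $\gamma$ is sublinear, $1$-Lipschitz and nonincreasing. So $\{\gamma\leq1\}$ is convex, it is the closure of $\{\gamma<1\}$, and its interior is $\{\gamma<1\}$. This proves the assertions about $\cC$. Those about $f^{(n)}$ follow from $C_n=\one+\{\gamma_n\leq1\}$.
\end{proof}

For step profiles the equation can be integrated. On an interval where $u=0$, the function $F$ is affine. On an interval where $u$ is a nonzero constant, \eqref{ode} says that $\log(1+uF)$ is affine.

\begin{corollary}[Profiles with one step]\label{steps}
Let $0<c<1$.
\begin{enumerate}
\item[(1)] For $\alpha\geq0$, the profile equal to $-\alpha$ on $[0,c]$ and to $1$ on $(c,1]$ lies in $\cC$ if and only if $\alpha\leq\frac{1-c}c\,e^{-1/(1-c)}$.
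\item[(2)] For any $B,b>0$, the profile equal to $-B\varepsilon$ on $[0,c]$ and to $b\varepsilon$ on $(c,1]$ lies in $\cC$ for all small $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By homogeneity it suffices to find $\gamma(u)$ when $-u$ is the indicator function of $[0,c]$. The solutions with $F(0)=0$ are $F(s)=1-e^{-\theta s}$ on $[0,c]$, with $\theta>0$, continued along the tangent line. So $F(1)=1+((1-c)\theta-1)e^{-\theta c}$. This is largest at $\theta=1/(c(1-c))$, where it equals $1+\frac{1-c}ce^{-1/(1-c)}$.

(2) Take the solution with $1-(1+B\varepsilon)F(s)=e^{-\theta s}$ on $[0,c]$, where $e^{-\theta}=b\varepsilon/2$. On $[c,1]$ the function $G=1-(1-b\varepsilon)F$ is an exponential. As $\varepsilon\to0$,
$$G(c)=e^{-\theta c}\big(1+O(\varepsilon^{1-c})\big),\qquad-\frac{G'(c)}{G(c)}=\theta\big(1+O(\varepsilon^{1-c})\big)=\theta+o(1).$$
Hence $G(1)\sim b\varepsilon/2$. For small $\varepsilon$ we get $G(1)<b\varepsilon$, which means $F(1)>1$.
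\end{proof}

\section{What the relaxation keeps in the limit}\label{relax}

The relaxation degenerates because its last two coefficient forms dominate the earlier ones. In this section, $\lesssim$ denotes an inequality up to an absolute constant factor, valid for all sufficiently large $n$.

\begin{proposition}[Domination by the last two forms]\label{dom}
For $1\leq i<n$ we have $0\leq q_i\lesssim(\frac23)^{n-i}(q_{n-1}+q_n)$.
\end{proposition}

\begin{proof}
On the $i$-th coordinate axis, $A_n$ equals $1+a_ix_i$. The half-line $x_i\geq-1/a_i$ of that axis thus lies in $C_n\subseteq S_n$. Hence
\begin{equation}\label{axis}
0\leq q_i\leq a_iq_0\qquad(1\leq i\leq n).
\end{equation}

We first prove that
\begin{equation}\label{hom}
q_0(\ell)\lesssim2^{-n}q_n(\ell)\qquad\text{for }\ell=\xi_1X_1+\dots+\xi_nX_n.
\end{equation}
Put $\kappa=2^n/a_n$, $\sigma=\sum_{i<n}g_i\xi_i$, $\omega=a_n\xi_n+\kappa\sigma$ and $|\xi|^2=\sum_{i<n}3^i\xi_i^2$. Completing the square with Computation \ref{Lval} gives
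\begin{align*}
q_0(\ell)&=\omega^2+\sum_{i,j<n}E_{ij}\xi_i\xi_j-(\kappa^2-1)\sigma^2,\\
q_n(\ell)&=a_n\omega^2+2^n\Big(\sum_{i,j<n}R_{ij}\xi_i\xi_j-\frac{\sigma^2}{a_n}\Big),
\end{align*}
where $E_{ij}=L(X_iX_j)-g_ig_j$ and $R_{ij}=2^{-n}L(X_iX_jX_n)-g_ig_j$.

We have $E_{ij}=g_i(\frac32)^j$ for $i<j$, and $0\leq E_{ii}\leq2\cdot3^i$. So
$$|E_{ij}|\leq2\cdot3^{(i+j)/2}(\tfrac34)^{|i-j|/2}.$$
Summing the geometric series in each row yields $q_0(\ell)\lesssim\omega^2+|\xi|^2$.

Direct substitution gives $R_{ij}=(\frac32)^{i+j}(t_{\min(i,j)}+\delta_{ij}r_i)$, with
$$t_i=\tfrac12(\tfrac43)^i-1+\tfrac12(\tfrac89)^i,\qquad r_i=(\tfrac43)^i\big(\tfrac12-\tfrac32(\tfrac23)^i+(\tfrac12)^i\big).$$
The sequence $t_i$ is convex with $t_0=0$ and $t_1=\frac19$, so it increases. Also $r_1=0$ and $r_i\geq\frac1{12}(\frac43)^i$ for $i\geq2$. Put $\zeta_i=(\frac32)^i\xi_i$, so that $|\xi|^2=\sum_{i<n}(\frac43)^i\zeta_i^2$. With all indices in $\{1,\dots,n-1\}$,
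\begin{align*}
\sum_{i,j}R_{ij}\xi_i\xi_j&=\sum_l(t_l-t_{l-1})\Big(\sum_{i\geq l}\zeta_i\Big)^2+\sum_ir_i\zeta_i^2\\
&\geq\frac19\Big(\sum_i\zeta_i\Big)^2+\frac1{12}\sum_{i\geq2}(\tfrac43)^i\zeta_i^2.
\end{align*}
The last line also controls $\zeta_1^2$, by $\zeta_1=\sum_i\zeta_i-\sum_{i\geq2}\zeta_i$ and the Cauchy--Schwarz inequality. It is therefore at least a positive absolute constant times $|\xi|^2$. Cauchy--Schwarz also gives $\sigma^2/a_n\lesssim(\frac23)^n|\xi|^2$. Hence $\omega^2+|\xi|^2\lesssim2^{-n}q_n(\ell)$, and \eqref{hom} follows.

Now put $\ell_0=1-X_n/a_n$. Then $q_n(\ell_0)=0$, and for $i<n$,
$$q_i(\ell_0)=a_i-\kappa g_i\in\big[(\tfrac32)^i-2,\ (\tfrac32)^i\big].$$
Write an arbitrary $v$ of degree at most one as $v=v_0\ell_0+\ell$, with $v_0\in\R$ and $\ell$ homogeneous. As $q_n$ is positive semidefinite, $q_n(v)=q_n(\ell)$. So \eqref{axis} and \eqref{hom} give $q_i(\ell)\lesssim2^{i-n}q_n(v)$. In particular,
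$$(\tfrac32)^nv_0^2\lesssim q_{n-1}(v_0\ell_0)\leq2q_{n-1}(v)+2q_{n-1}(\ell)\lesssim q_{n-1}(v)+q_n(v).$$
Inserting both estimates into $q_i(v)\leq2(\frac32)^iv_0^2+2q_i(\ell)$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Put $x=f^{(n)}$. If $f(1)>0$, choose $0<c<1$ and $b>0$ with $f\geq b$ on $[c,1]$. Negative coordinates of $x$ have index at most $cn+1$. For large $n$, Proposition \ref{dom} and \eqref{axis} give
$$q_0+\sum_ix_iq_i\geq\Big(b-O\big(\|f\|(\tfrac23)^{(1-c)n}\big)\Big)(q_{n-1}+q_n)\geq0.$$
If $f(1)<0$, the value of the same form at $v=1$ is $n+\sum_i(2^i-1)x_i\sim2^{n+1}f(1)$, which is negative.

Let $f\in\cC$ be continuous and let $0<\theta<1$. The profile $1+\theta(f-1)$ is interior to $\cC$, so its averages eventually lie in $C_n\subseteq S_n$. Its value at $1$ is therefore nonnegative, and letting $\theta\to1$ gives $f(1)\geq0$. Conversely, let $f$ be continuous with $f(1)>0$. Since $\gamma$ is nonincreasing, Corollary \ref{steps}(2) shows that $\varepsilon f\in\cC$ for small $\varepsilon>0$. This identifies the closed cone.
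\end{proof}

\section{The way back to Pascal's triangle}\label{pascal}

The two triangles of the introduction can be joined. For an integer $r\geq1$, divide the derivative term in \eqref{rec} by $r$ and call the resulting dehomogenized polynomials $A_{n,r}$. Up to normalization, their diagonals are the rows of a generalized Eulerian triangle; see \cite[Section 6]{Gn}. Euler's triangle is the case $r=1$, and Pascal's is the limit $r\to\infty$.

\begin{lemma}[Intermediate triangles are slices]\label{slice}
We have
$$A_{n+2r-2}(\one_{r-1},x,\one_{r-1})=(2r-1)!\,r^nA_{n,r}(x).$$
Hence $A_{n,r}$ is RZ, and its RCS is the corresponding slice of $C_{n+2r-2}$.
\end{lemma}

\begin{proof}
In the variables of Lemma \ref{root}, the $k$-th step of the recurrence, multiplied by $r$, sends $t^j$ to $(j+2r)t^{j+1}+(j+r)u_kt^j$. For $i_1<\dots<i_p$, the coefficient of $u_{i_1}\cdots u_{i_p}$ in $r^nA_{n,r}(\one+u)$ is thus
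$$\frac{(n-p+2r-1)!}{(2r-1)!}\prod_{l=1}^p(i_l-l+r).$$
Replacing $(n,r,i_l)$ by $(n+2r-2,1,i_l+r-1)$ multiplies this by $(2r-1)!$, which proves the identity. The last assertion follows from Theorem \ref{gar} at the point $(\one_{r-1},0,\one_{r-1})$.
\end{proof}

\begin{corollary}[From Euler to Pascal]
Fix an integer $\alpha\geq1$ and $u\in L^\infty[0,1]$. The gauge of $\rcs(A_{n,\alpha n+1})$, centred at $\one$ and evaluated at $u^{(n)}$, converges to
$$\gamma^{[\alpha]}(u)=\inf\frac1{F(1)+\alpha F'(1)},$$
where the infimum is over the solutions of \eqref{ode} with $F(0)=\alpha F'(0)$. As $\alpha\to\infty$, this tends to $\frac12\|\max(-u,0)\|$, the gauge of Pascal's limit $\{f\geq-1\}$ centred at $1$.
\end{corollary}

\begin{proof}
Extend $u$ by zero to $[-\alpha,1+\alpha]$. The expression $U[F]$ is invariant under increasing affine changes of the independent variable, so Theorem \ref{main} applies on this interval. Since $F$ is affine outside $[0,1]$, Lemma \ref{slice} gives the first assertion.

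Put $\nu=\|\max(-u,0)\|$ and $\phi=F(0)>0$, so that $W(0)=\alpha/\phi$. If $\phi\nu<1$, then $W'$ is bounded as long as $F$ stays near $\phi$. For large $\alpha$ the solution therefore exists on $[0,1]$, with $W=\alpha/\phi+O(1)$ and $F=\phi+O(1/\alpha)$. Thus $F(1)+\alpha F'(1)\to2\phi$, and $\limsup_\alpha\gamma^{[\alpha]}(u)\leq\nu/2$.

Conversely, let $\nu>0$. For any solution, $F\geq\phi$ and $1+uF>0$ force $\phi\leq1/\nu$. Also $W'\geq-M$, so $W\geq\alpha\nu-M$. For large $\alpha$ this gives $F(1)+\alpha F'(1)\leq\frac1\nu+\frac{1+\alpha}{\alpha\nu-M}$, which tends to $2/\nu$.
\end{proof}

\section{Further directions}\label{other}

\begin{remark}[Boundary profiles and rates]
Theorem \ref{main} does not decide whether $f^{(n)}\in C_n$ when $f$ lies on the boundary of $\cC$. It also gives no rate of convergence. The order $n^{-1/2}$ in Theorem \ref{finite} is attained on a vector with one nonzero entry, and smooth profiles may converge faster.
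\end{remark}

\begin{remark}[Other centres]
Theorem \ref{half} concerns the relaxation built at the origin, as in \cite{GN1,GN2}. The relaxation can be built at any interior point, and the intersection over all such points is the RCS itself \cite{SS}. It would be interesting to know how much of $\cC$ is captured by the single relaxation built at $\one$.
\end{remark}

\section{Conclusion}\label{con}

On bounded profiles, the Eulerian counterpart of Pascal's orthant is the convex set $\cC$, parametrized up to closure by log-concave distribution functions. The discrete version of this parametrization approximates every $C_n$ from inside, with linearly many constraints and a gauge error of order $n^{-1/2}$ on the unit cube. On continuous profiles, the relaxation retains only the tangent cone of $\cC$ at the origin. These two limits contain the same constant functions, so their difference cannot be seen along the diagonal.

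\end{document}
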